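# Payoff Control by Alliances in Repeated Games: A Doubling Law and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated game, an alliance can impose linear relations on payoffs that none of its members can impose alone. For a single player, such control is governed by a threshold on the continuation probability. We study exact control by allies who observe all past actions and have unlimited memory, but share no random device. Let the continuation probability be constant. We prove that a relation enforceable at expected game length $L>1$ is enforceable at every expected length of at least $2L$. Up to one round short of this bound, every closed pattern occurs. For each closed set $C\subseteq[L,2L-1]$ there is a finite three-player zero-sum game in which, among expected lengths in $(1,2L-1]$, two allies can enforce a non-trivial linear relation exactly at those in $C$. We deduce that the existence of collaborative ruling strategies is undecidable for three-player games with integer payoffs, at every fixed rational continuation probability in $(0,1)$. In some of these games the allies can rule, but not by any computable strategies.

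## 1 INTRODUCTION

Repeated games let players answer past behavior, and these answers can be used to control payoffs. Press and Dyson [1] found that one player in the prisoner's dilemma can force the two long-run payoffs onto a line. Their zero-determinant strategies were extended to multiplayer dilemmas [2, 3] and to general action spaces [4]. Ueda [5] characterized their existence in undiscounted games. Dimou and McAvoy [6] settled the discounted problem for one relation and one ruler with arbitrary memory. Enforceability is then governed by a minimum discount factor, which linear programming computes.

Alliances can do more than individuals [2]. Tan, Su, Wu and Wang [7] gave this observation a general form. They defined *collaborative ruling strategies* in arbitrary finite games, proposed an algorithm that searches for Markov ones, and examined how control depends on the continuation probability. Their allies agree on a plan and then randomize independently. This leads to two questions. At which continuation probabilities can an alliance rule? Can an algorithm always tell?

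The results of [6] cover allies who can correlate their actions secretly, because such allies act as one player. Independent allies are restricted to product distributions, an obstacle already noted in [3]. This restriction has recently been studied for reachability objectives, where the strict threshold problem is decidable [8], and for undiscounted approachability [9]. For equilibria, payoff sets without public randomization need not be monotone in the discount factor [10, 11], and equilibrium problems in multiplayer stochastic games can be undecidable [12]. These works do not answer the two questions.

In this paper we answer both, apart from a gap of one round in the first. Write $T=1/(1-\delta)$ for the expected length of a game that continues with constant probability $\delta\in(0,1)$.

* The lengths at which an alliance can enforce a given relation form a closed set. If this set contains $L$, it contains $[2L,\infty)$ (Theorem 1).
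* On $[L,2L-1]$, closedness is the only restriction. Every closed subset occurs, with two allies, one outsider and a bounded number of actions (Theorem 3).
* No algorithm decides whether two allies have collaborative ruling strategies, and such strategies can exist without any being computable (Theorem 4).

The games in the last two results have no states and no hidden past actions, and the allies control a single number.

Section 2 sets up the model. Section 3 proves the doubling law. Section 4 constructs games in which ruling amounts to running a program. Section 5 derives universality and undecidability, and Section 6 concludes.

## 2 PRELIMINARIES

This section recalls the model of [7] and describes payoff control recursively.

### 2.1 Base games and alliances

A base game has players $1,\dots,n$, finite action sets and payoff functions $u_1,\dots,u_n$. Some players form an *alliance*, and the rest are *outsiders*. Let $A$ be the set of action profiles of the allies and $B$ that of the outsiders. Let $X$ be the compact set of *product* distributions on $A$. For $x\in X$ and a function $f$ on $A$ we write $f(x)=\sum_a x(a)f(a)$. We define $f(x,b)$ likewise for a function on $A\times B$.

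### 2.2 Repeated games

After round $t$ the game continues with probability $c(t)$, so round $t$ is reached with probability $p(t)=c(1)\cdots c(t-1)$. A strategy assigns a mixed action to each history of action profiles. Given the history, all players randomize independently. The *effective value* of $\varphi:A\times B\to\mathbb R$ is
$$
\bar\varphi=\lim_{t\to\infty}\frac{\sum_{j\le t}p(j)\,\mathbb E[\varphi(a^j,b^j)]}{\sum_{j\le t}p(j)} .
$$
Except in the last part of Theorem 1, we take $c(t)=\delta\in(0,1)$. The limit then always exists, and we call $T=1/(1-\delta)$ the *length* of the game.

**Definition 1 (Collaborative ruling).** The allies' strategies *pin* $\bar\varphi$ at $w$ if $\bar\varphi=w$ against all strategies of the outsiders. They *enforce* the relation $\sum_i\alpha_i\bar u_i+\gamma=0$ if they pin $\bar\varphi$ at $0$ for $\varphi=\sum_i\alpha_iu_i+\gamma$. They are *collaborative ruling strategies* if they enforce a *non-trivial* relation, meaning one that fails under some strategy profile.

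Fix $\varphi$, and let $W(T)$ be the set of values at which the alliance can pin $\bar\varphi$ at length $T$. This set is bounded by $\max|\varphi|$.

**Definition 2 (Step).** A *step from $w$ into* $U\subseteq\mathbb R$ is a triple $(w,x,\omega)$ with $x\in X$ and $\omega:A\times B\to U$ such that
$$
Tw=\varphi(x,b)+(T-1)\,\omega(x,b)\qquad\text{for all }b\in B. \tag{1}
$$

Intuitively, $w$ is the value promised today, and $\omega(a,b)$ is the value promised once $(a,b)$ has been played. The next lemma adapts the self-generation principle of Abreu, Pearce and Stacchetti [13].

**Lemma 1 (Recursion).**

1. Suppose the allies' strategies pin $\bar\varphi$ at $w$ and begin with $x$. Then there is a step $(w,x,\omega)$ into $W(T)$ such that, whenever $x(a)>0$, their continuation after $(a,b)$ pins $\bar\varphi$ at $\omega(a,b)$.
2. If $U$ is bounded and there is a step into $U$ from each point of $U$, then $U\subseteq W(T)$.
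3. The set $\{(T,w):w\in W(T)\}$ is closed in $(1,\infty)\times\mathbb R$.

*Proof.* For part 1, let the outsiders open with $b$ and vary their behavior only after the outcome $(a,b)$. This changes $\bar\varphi$ by $\delta x(a)$ times the change in the continuation value. If $x(a)>0$, that value is therefore a constant $\omega(a,b)\in W(T)$. If $x(a)=0$, set $\omega(a,b)=w$. Splitting off the first round gives (1).

For part 2, start from any promise $w_1\in U$. In each round the allies use a step from the current promise, and then replace the promise by $\omega(a,b)$. Iterating (1) gives, against any outsiders,
$$
w_1=\mathbb E\Big[(1-\delta)\sum_{j\le t}\delta^{j-1}\varphi(a^j,b^j)+\delta^t w_{t+1}\Big].
$$
Now let $t\to\infty$.

For part 3, let $T_j\to T>1$, and let $U$ consist of all limits of points $w_j\in W(T_j)$ taken along subsequences. By compactness, the corresponding steps converge along a further subsequence to a step into $U$. Part 2 applies. ∎

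## 3 THE DOUBLING LAW

In this section we determine, within a factor of two, the length that an alliance needs.

**Definition 3 (Threshold).** The *threshold* $T_*$ of $\varphi$ is the least $\Lambda\ge1$ for which there are $\ell\le0\le r$ and $x^+,x^-\in X$ such that, for all $b\in B$,
$$
r\le\varphi(x^+,b)\le \ell+\Lambda(r-\ell),\qquad r-\Lambda(r-\ell)\le\varphi(x^-,b)\le\ell. \tag{2}
$$
If there is no such $\Lambda$, we set $T_*=\infty$.

The minimum is attained because (2) bounds $|\ell|$ and $|r|$ by $\max|\varphi|$. Condition (2) is a product-distribution version of the two-point condition in [6].

**Theorem 1 (Doubling law).** For every base game, alliance and $\varphi$, the set $S=\{T>1:0\in W(T)\}$ is closed in $(1,\infty)$ and satisfies
$$
[2T_*,\infty)\subseteq S\subseteq[T_*,\infty).
$$
In particular, $L\in S$ implies $[2L,\infty)\subseteq S$.

Moreover, if $T_*<\infty$, the alliance can pin $\bar\varphi$ at $0$ under any positive continuation probabilities $c(t)$ for which the expected remaining length $T_t=\sum_{j\ge t}p(j)/p(t)$ is at least $2T_*$ for every $t$.

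*Proof.* Closedness follows from Lemma 1. If $T\in S$, put $\ell=\min W(T)$ and $r=\max W(T)$. Steps from $r$ and from $\ell$ have $\ell\le\omega\le r$, so (1) gives (2) with $\Lambda=T$. Hence $T\ge T_*$.

It remains to prove the last assertion, which includes the case of constant length $T\ge2T_*$. Take $\ell,r,x^\pm$ satisfying (2) with $\Lambda=T_*$.

Suppose first that $\sum_t p(t)<\infty$, and set $w_1=0$. In round $t$ the allies play $x_t=x^+$ if $w_t\ge(\ell+r)/2$, and $x_t=x^-$ otherwise. They then put
$$
w_{t+1}=\frac{T_tw_t-\varphi(x_t,b^t)}{T_t-1}.
$$
If $(\ell+r)/2\le w_t\le r$, the numerator is at most $(T_t-1)r$. It is also at least
$$
(T_t-1)\ell+(T_t/2-T_*)(r-\ell)\ge(T_t-1)\ell .
$$
The other case is symmetric, so $w_t\in[\ell,r]$ for all $t$. With $R_t=\sum_{j\ge t}p(j)$ we have
$$
p(t)\varphi(x_t,b^t)=R_tw_t-R_{t+1}w_{t+1}.
$$
These terms sum to $0$ along every play. Since $\mathbb E[\varphi(a^t,b^t)]=\mathbb E[\varphi(x_t,b^t)]$, we obtain $\bar\varphi=0$.

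If $\sum_tp(t)=\infty$, the allies play $x^+$ when $\sum_{j<t}p(j)\varphi(x_j,b^j)\le0$, and $x^-$ otherwise. This sum stays bounded by $\max|\varphi|$, and again $\bar\varphi=0$. ∎

Replacing a lottery by alternation over time is an idea of Sorin [14] and of Fudenberg and Maskin [15]. The last case is the usual feedback rule; see [16].

**Example 1 (Public goods).** In the three-player public goods game of [7], suppose $j$ of the two allies contribute. Player 3 then earns $2j-1$ by contributing and $2j$ otherwise. Take $\varphi=u_3-1$, let $x^+$ be joint contribution, and let $x^-$ be joint refusal. Then (2) holds with $\ell=-1$, $r=2$ and $\Lambda=4/3$. So the allies can enforce $\bar u_3=1$ whenever the expected remaining length never falls below $8/3$.

A single ruler loses no factor of two. She keeps the promise $\lambda r+(1-\lambda)\ell$ by playing $\lambda x^++(1-\lambda)x^-$, which works at every length $T\ge T_*$. For an alliance this mixture is usually outside $X$.

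## 4 GAMES THAT RUN PROGRAMS

In this section we define programs and show that two independent allies can be made to do arithmetic. We then build a game in which the allies can pin the outsider's payoff only by running a given program on the true length of the game.

**Definition 4 (Program).** A *program* is a real polynomial $F$ in variables $\tau,z,z_1,\dots,z_k$, with $k\ge1$, and in some auxiliary variables. All variables range over $[0,1]$. We call $z\Rightarrow_\tau(z_1,\dots,z_k)$ an *instruction* if $F=0$ for some values of the auxiliary variables. A set $Z\subseteq[0,1]$ is *$\tau$-stable* if every $z\in Z$ has an instruction with $z_1,\dots,z_k\in Z$.

The next lemma uses independence to multiply probabilities, as in Datta's universality theorem for Nash equilibria [17]. We also need a linear error bound and one dominant outcome.

**Lemma 2 (Arithmetic by independent allies).** Let $\Xi=\{0,1\}\times[0,1]^{d-1}$, $D\ge2$, $0<\varepsilon<1/2$ and $\eta=1-(1-\varepsilon)^2$. There exist

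* finite action sets for two allies, a profile $a^*\in A$ and a number $0<\mu\le\eta$,
* a finite family $\mathcal G=-\mathcal G$ of functions on $A$, and
* a function $\hat f$ on $A$ for each polynomial $f(\xi_1,\dots,\xi_d)$ of degree at most $D$,

such that $G(x)=\max_{g\in\mathcal G}g(x)\ge 0$ has the following properties.

1. For every $\xi\in\Xi$ there is $x\in X$ with $G(x)=0$ and $\hat f(x)=f(\xi)$ for all $f$.
2. For every $x\in X$ there is $\xi\in\Xi$ with $|\hat f(x)-f(\xi)|\le M_fG(x)$ for all $f$, where $M_f$ does not depend on $x$.
3. For every $x\in X$ we have $|x(a^*)-(1-\eta)|\le G(x)$. If $G(x)=0$, then $x(a)\ge\mu$ for all $a\in A$.

The sizes of $A$ and $\mathcal G$ are bounded in terms of $d$ and $D$.

*Proof.* Add variables $\xi_2',\dots,\xi_d'$. Put $h_1=\xi_1(1-\xi_1)$, and $h_i=\xi_i(1-\xi_i)-\xi_i'^2$ for $i\ge2$. The common real zeros of the $h_i$ project onto $\Xi$ and have all coordinates in $[-1,1]$.

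Let $\mathcal M$ be the set of monomials of degree at most $D$ in these $2d-1$ variables, including the monomial $1$. Put $\kappa=\varepsilon/(4|\mathcal M|)$ and $\mu=\kappa^2$. Each ally has an action $*$ and two actions $(\chi,+),(\chi,-)$ for every $\chi\in\mathcal M$. Let $a^*=(*,*)$. For $x=x_1\otimes x_2$ define
$$
y_i(\chi)=\frac{x_i(\chi,+)-x_i(\chi,-)}{2\kappa},\qquad \hat f(x)=\sum_\chi f_\chi\, y_1(\chi),
$$
where the $f_\chi$ are the coefficients of $f$. Let $\mathcal G$ consist of the following expressions and their negatives:
$$
x_i(\chi,+)+x_i(\chi,-)-4\kappa,\qquad x_1(*)x_2(*)-(1-\eta),\qquad \hat h_i(x),
$$
$$
y_1(1)-1,\qquad y_1(\chi)-y_2(\chi),\qquad y_1(\chi\chi')-y_1(\chi)y_2(\chi')\quad(\chi\chi'\in\mathcal M).
$$
Each expression is affine in $x_1$ and in $x_2$ separately. It is therefore the expectation under $x_1\otimes x_2$ of a function on $A$.

For part 1, extend $\xi$ to a common zero $\zeta$ of the $h_i$. Let each ally play $*$ with probability $1-\varepsilon$ and $(\chi,\pm)$ with probability $\kappa(2\pm\chi(\zeta))$.

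For part 2, let $\zeta$ list the values of $y_1$ on the variables. Since $|y_i|\le1/(2\kappa)$, induction on the degree gives $y_1(\chi)=\chi(\zeta)+O(G(x))$, uniformly in $x$. Thus $\hat f(x)=f(\zeta)+O(G(x))$ and $h_i(\zeta)=O(G(x))$. The distance from $\zeta_1$ to $\{0,1\}$ is at most $2|h_1(\zeta)|$. For $2\le i\le d$, the distance from $\zeta_i$ to $[0,1]$ is at most $|h_i(\zeta)|$. Take $\xi$ to be a point of $\Xi$ nearest to $(\zeta_1,\dots,\zeta_d)$, and use that $f$ is Lipschitz on bounded sets.

The first claim of part 3 is built into $\mathcal G$. If $G(x)=0$, then $\zeta$ is a common zero of the $h_i$ and $x$ has the form used in part 1. Every action then has probability at least $\kappa$. ∎

**Example 2 (A rule that works at only one length).** The following toy problem shows the mechanism of the next proof. Suppose the allies must choose a common pure action $v\in\{0,1\}$, the outsider chooses $N\in\{0,1\}$, and $\varphi=Lv-(L-1)N$. At $T=L$, copying the outsider's last action pins $\bar\varphi$ at the opening value of $v$.

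For $L<T\le2L-1$, promises must lie in $[0,1]$, and those near $1/2$ cannot be kept. By repeating $N=0$, the outsider drives any positive promise below $1/2$ into this gap. By repeating $N=1$, he does the same from above. Only the promises $0$ and $1$ remain, and (1) then forces $T=L$. So a longer game destroys control.

The actual construction must allow mixed actions and must serve a continuum of lengths at once.

**Theorem 2 (Realization of programs).** Let $L>1$ and let $F$ be a program. There are finite action sets for two allies and one outsider, a function $\varphi$, a profile $a^*\in A$, actions $b_1,\dots,b_k\in B$, and a map $\psi(z)=\rho+(1-\rho)z$ with $0<\rho<1$, such that the following holds. Let $1<T\le2L-1$ and $\tau_T=(T-L)/(L-1)$.

(a) If $T\ge L$ and some $\tau_T$-stable set contains $0$ and $1$, then $0\in W(T)$.

(b) Let $(w,x,\omega)$ be a step from $w\in W(T)$ into $W(T)$. Then $T\ge L$, $x(a^*)>0$, and there is an instruction $z\Rightarrow_{\tau_T}(z_1,\dots,z_k)$ with
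$$
w\in\{0,\psi(z)\},\qquad \omega(a^*,b_j)=\psi(z_j)\quad(1\le j\le k).
$$

The number of actions is bounded in terms of the degree and the number of variables of $F$. If $L$ and the coefficients of $F$ are rational, then $\varphi$ and $\rho$ are rational and can be computed from them.

*Proof.* **The game.** Put $H=2L-1$. Let $\xi$ consist of a new variable $\iota\in\{0,1\}$ followed by the variables of $F$. Apply Lemma 2 with $D=\max(3,\deg F)$ and $\varepsilon=1/(40H)$, so that $\eta\le1/(20H)$. Add $\pm\hat F$ to $\mathcal G$. Parts 2 and 3 of the lemma remain true, and part 1 remains true for zeros of $F$.

Put $\rho=1-\mu/2$. Then $\rho\ge1-\eta$ and $\rho(1+\mu)>1$. Define the polynomials
$$
\Lambda=L+(L-1)\tau,\qquad v=\iota\,\psi(z),\qquad f_N=\Lambda v-(\Lambda-1)N .
$$
One may read $\Lambda$ as a length and $v$ as a promise, both announced by the allies. The outsider has two kinds of actions, each with a *target* $N$.

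* For each $N\in\{\eta,\ (1-\eta)\rho,\ (1-\eta)\psi(z_1),\dots,(1-\eta)\psi(z_k)\}$ there is a *request* $b$ with $\varphi(\cdot,b)=\hat f_N$. The last $k$ requests are $b_1,\dots,b_k$.
* For each $N\in\{0,1\}$ and $g\in\mathcal G$ there is an *audit* $b$ with $\varphi(\cdot,b)=\hat f_N+Kg$.

Here $K=M+(M+H)/\eta$, where $M$ is an integer bounding all the constants $M_{f_N}$. The proof of Lemma 2 gives these constants explicitly, so the last two assertions of the theorem follow. The game does not depend on $T$.

**Proof of (a).** Let $Z$ be the stable set, and put $U=\{0\}\cup\psi(Z)$. This set contains $0$, $\rho$ and $1$. For $w=\psi(z)$ with $z\in Z$, take $\iota=1$ and an instruction from $z$ into $Z$. For $w=0$, take $\iota=0$ and any instruction into $Z$. In both cases $\tau=\tau_T$, so $\Lambda=T$ and $v=w$.

Lemma 2 supplies $x$ with $x(a^*)=1-\eta$ and $\varphi(x,b)=Tw-(T-1)N$ for every $b$ with target $N$. Equation (1) therefore asks that $\omega(x,b)=N$. The following values in $U$ achieve this.

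| $N$ | $0$ | $1$ | $\eta$ | $(1-\eta)\rho$ | $(1-\eta)\psi(z_j)$ |
|---|---|---|---|---|---|
| $\omega(a^*,b)$ | $0$ | $1$ | $0$ | $\rho$ | $\psi(z_j)$ |
| $\omega(a,b)$ for $a\ne a^*$ | $0$ | $1$ | $1$ | $0$ | $0$ |

By Lemma 1, $U\subseteq W(T)$.

**Proof of (b).** Write $W=W(T)$, which is non-empty and compact. Below, a step always means a step from a point of $W$ into $W$. By Lemma 1 there is one from every point of $W$.

For each $x$ fix a point $\xi$ as in part 2 of Lemma 2. This attaches to each step numbers $\Lambda\in[L,H]$, $v\in\{0\}\cup[\rho,1]$ and $G=G(x)$, as well as numerical targets. Call the step *low* if $v=0$ and *high* otherwise. Define
$$
s=T-\Lambda,\qquad e=Tw-\Lambda v .
$$
We show that $s=e=G=0$ for every step, so that the announcements are truthful.

*First, the audits bound the errors.* Choose $g\in\mathcal G$ with $g(x)=G$. The audit $b$ given by $(0,g)$ and the audit $b'$ given by $(1,-g)$ satisfy
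$$
\varphi(x,b)\ge\Lambda v+(K-M)G\ge0,\qquad \varphi(x,b')\le\Lambda v-(\Lambda-1)\le1 .
$$
By (1), a step from $\min W$ has $\min W\ge\varphi(x,b)$, and a step from $\max W$ has $\max W\le\varphi(x,b')$. Hence $W\subseteq[0,1]$. Applying (1) to these two audits in an arbitrary step now gives
$$
0\le(K-M)G\le e\le s. \tag{3}
$$
In particular, $T\ge\Lambda\ge L$ and $(M+H)G\le\eta s$.

Consider a request $b$ with target $N$, and write $w'=\omega(a^*,b)$. By (1), the number $(T-1)\omega(x,b)$ differs from $e+(\Lambda-1)N$ by at most $MG$. By part 3 of Lemma 2,
$$
(1-\eta)w'-G\le\omega(x,b)\le(1-\eta)w'+\eta+G .
$$
Combining these estimates, we obtain
$$
(T-1)(1-\eta)w'-\eta s\ \le\ e+(\Lambda-1)N\ \le\ (T-1)\big((1-\eta)w'+\eta\big)+\eta s. \tag{4}
$$

*Second, low and high promises are separated.* We have $L/H=\frac12+\frac1{2H}\ge\frac12+10\eta$. By (3), a low step satisfies
$$
w=e/T\le1-L/H\le\tfrac12-10\eta,
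$$
and a high step satisfies
$$
w\ge\rho L/H\ge\tfrac12+9\eta .
$$
The assumption $T\le2L-1$ also gives
$$
\frac{s}{T-1}\le\frac12\le\frac{\Lambda-1}{T-1}.
$$
For $N=\eta$, the left inequality of (4) yields $(1-\eta)w'\le e/(T-1)+\eta$. Hence $w'\le\frac12+2\eta$, and every step from this $w'$ is low.

For $N=(1-\eta)\rho\ge1-2\eta$, the right inequality of (4) yields $w'\ge\frac12-\frac52\eta$. Every step from this $w'$ is therefore high. In particular, both kinds of step exist.

*Third, the errors vanish.* Let $\bar s$ be the supremum of $s$ over all steps. Let $\Delta_0$ be the supremum of $w$ over low steps, and let $\Delta_1$ be the supremum of $\max(\rho-w,0)$ over high steps. All three are finite and non-negative.

For $N=\eta$ we have $w'\le\Delta_0$, so the right inequality of (4) gives
$$
e\le(T-1)\Delta_0+2\eta s. \tag{5}
$$
For $N=(1-\eta)\rho$ we have $w'\ge\rho-\Delta_1$. The left inequality of (4) gives $e\ge(1-\eta)\rho s-\eta s-(T-1)\Delta_1$, and hence
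$$
s-e\le(T-1)\Delta_1+3\eta s. \tag{6}
$$
Both bounds hold for every step.

A low step has $Tw=e$. Taking the supremum in (5) gives $\Delta_0\le2\eta\bar s$. A high step has $T(\rho-w)\le s\rho-e\le s-e$, so (6) gives $\Delta_1\le3\eta\bar s$. Adding (5) and (6), we conclude that
$$
\bar s\le5\eta T\,\bar s\le\bar s/4 .
$$
Thus $\bar s=0$, and (3) gives $e=G=0$ for every step.

*Finally, the next promise is forced.* We now know that every step has $\tau=\tau_T$, $w=v$ and $F(\xi)=\hat F(x)=0$. In particular, $W\subseteq\{0\}\cup[\rho,1]$. Also $x(a^*)=1-\eta$ and $x(a)\ge\mu$ for all $a$, and (1) becomes
$$
\omega(x,b_j)=(1-\eta)\psi(z_j).
$$
The right side exceeds $\eta$, so $\omega(a^*,b_j)$ is non-zero and therefore at least $\rho$. If some other $\omega(a,b_j)$ were non-zero, the left side would be at least $(1-\eta)\rho+\mu\rho>1-\eta$, which is impossible. Hence $\omega(a^*,b_j)=\psi(z_j)$. ∎

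The last paragraph is needed because the allies could try to use their own realized actions as a public lottery over future promises. The gap between $0$ and $\rho$ leaves them only one admissible lottery after $b_j$.

## 5 UNIVERSALITY AND UNDECIDABILITY

In this section we write a program that tests membership in a closed set, and then apply Theorem 2.

A subset of a rational interval or square is *effectively closed* if it is obtained by removing a sequence of open rational intervals or boxes listed by a Turing machine. Let $\mathbb N=\{0,1,\dots\}$. We use the Davis–Putnam–Robinson–Matiyasevich theorem [18] in the following form. For every computably enumerable $\mathcal D\subseteq\mathbb N^3$ there is an integer polynomial $Q(n_1,\dots,n_q)$ such that $(n_1,n_2,n_3)\in\mathcal D$ if and only if $Q=0$ for some $n_4,\dots,n_q\in\mathbb N$.

For real $y\ge0$ define two injective codes with disjoint ranges:
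$$
\operatorname{int}(y)=\frac1{3(1+y)}\in\big(0,\tfrac13\big],\qquad \operatorname{run}(y)=1-\frac1{3(1+y)}\in\big[\tfrac23,1\big).
$$

**Lemma 3 (A membership test).** Let $E\subseteq[0,1]^2$ be effectively closed, and let $\Theta\subseteq[0,1]$ be a closed interval or a point. There is a program with the following properties for every $\tau\in[0,1]$.

(a) If $(\tau,\theta)\in E$ for some $\theta\in\Theta$, then some $\tau$-stable set contains $0$ and $1$.

(b) If $z\Rightarrow_\tau(z_1,\dots,z_k)$ and $z_1$ lies in a $\tau$-stable set, then $z_1=\operatorname{run}(\theta)$ with $\theta\in\Theta$ and $(\tau,\theta)\in E$.

For fixed $E$, the degree and the number of variables are bounded independently of $\Theta$. If the endpoints of $\Theta$ are rational, the coefficients are rational and can be computed from them.

*Proof.* Let $\mathcal D$ consist of the triples with $n_1\ge1$ for which the open disc with center $(n_2/n_1,n_3/n_1)$ and radius $1/n_1$ lies in one of the removed boxes. This set is computably enumerable. Within the square, these discs cover exactly the complement of $E$. Take $Q$ as above and put
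$$
P(\tau,\theta,\mathbf n)=Q(\mathbf n)^2+(n_1\tau-n_2)^2+(n_1\theta-n_3)^2-1 .
$$
For $\mathbf n\in\mathbb N^q$, this is negative exactly when $Q(\mathbf n)=0$ and $(\tau,\theta)$ lies in the corresponding disc. Hence, on the square,
$$
(\tau,\theta)\in E\iff P(\tau,\theta,\mathbf n)\ge0\ \text{ for all }\mathbf n\in\mathbb N^q. \tag{7}
$$

Let $\pi:\mathbb N^q\to\mathbb N$ be the iterated Cantor pairing. It is a bijection, it is a polynomial with rational coefficients, and it satisfies $n_i\le\pi(\mathbf n)$.

Set $k=q+2$. We declare $z\Rightarrow_\tau(z_1,\dots,z_k)$ to be an instruction when $z_1\in\operatorname{run}(\Theta)$ and one of three rules holds.

* **R1.** $z\in\{0,\frac13,1\}$.
* **R2.** $z=\operatorname{int}(y+1)$ and $z_2=\operatorname{int}(y)$ for some $y\ge0$.
* **R3.** $z=\operatorname{run}(y)$, $z_2=\operatorname{run}(y+2)$ and $z_{2+i}=\operatorname{int}(n_i)$ for $1\le i\le q$. Here $y\ge0$, $n_i\in[0,1+y]$ and $\theta\in[0,1]$ are *real* numbers with $y=2\pi(\mathbf n)+\theta$ and $P(\tau,\theta,\mathbf n)\ge0$.

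We check that these rules define a program. Use the auxiliary variables $\lambda=1/(1+y)$, $\nu_i=\lambda n_i$ and $\theta$, all in $[0,1]$. Rule R2 becomes $3z(1+\lambda)=\lambda=3z_2$. Rule R3 becomes
$$
3(1-z)=\lambda,\qquad 3(1-z_2)(1+2\lambda)=\lambda,\qquad 3z_{2+i}(\lambda+\nu_i)=\lambda,
$$
together with its last two conditions, multiplied by a power of $\lambda$ to clear denominators. Solutions with $\lambda=0$ have $z\in\{0,1\}$, so R1 already allows them.

An inequality $f\ge0$ can be written as $f=M'\upsilon$, where $\upsilon\in[0,1]$ is a new variable and $M'$ is a positive integer bounding $|f|$ on the cube. Sums of squares express conjunctions, and products express disjunctions. This yields one polynomial $F$ with the stated size and coefficients.

For (a), take
$$
Z=\{0,1\}\cup\operatorname{int}(\mathbb N)\cup\operatorname{run}(\theta+2\mathbb N).
$$
Use R1 at $0$, $1$ and $\operatorname{int}(0)$, and use R2 at the other points of $\operatorname{int}(\mathbb N)$. At $\operatorname{run}(\theta+2j)$ use R3 with $\mathbf n=\pi^{-1}(j)$, which (7) permits. Set every unspecified successor equal to $\operatorname{run}(\theta)$. Thus $Z$ is stable.

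For (b), let $Z$ be a stable set containing $z_1=\operatorname{run}(\theta)$, where $\theta\in\Theta$. If $\operatorname{int}(y)\in Z$ and $y>0$, only R2 applies. Then $y\ge1$ and $\operatorname{int}(y-1)\in Z$. Repeating this shows that $y$ is an integer.

Now suppose $\operatorname{run}(\theta+2j)\in Z$ with $j\in\mathbb N$. Only R3 applies, and its vector $\mathbf n$ is integral by the preceding paragraph. The equation $\theta+2j=2\pi(\mathbf n)+\theta'$, with $\theta'\in[0,1]$, forces $\pi(\mathbf n)=j$ and $\theta'=\theta$. Hence $P(\tau,\theta,\pi^{-1}(j))\ge0$ and $\operatorname{run}(\theta+2j+2)\in Z$. Induction from $j=0$ and (7) give $(\tau,\theta)\in E$. ∎

**Theorem 3 (Universality).** Let $L>1$ and let $C\subseteq[L,2L-1]$ be closed. There is a finite three-player zero-sum base game such that, for every length $T\in(1,2L-1]$:

* if $T\in C$, players 1 and 2 can enforce the non-trivial relation $\bar u_3=0$;
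* if $T\notin C$, they have no collaborative ruling strategies.

The number of actions is bounded by an absolute constant. If $L$ is rational and $C$ is effectively closed, the payoffs can also be taken to be integers, computed from $L$ and a machine describing $C$.

*Proof.* Put $C'=\{\tau_T:T\in C\}$. We first write $C'$ as a section $\{\tau:(\tau,\theta_0)\in E\}$ of a fixed effectively closed set $E$.

For arbitrary $C$, list the rational open intervals effectively as $J_1,J_2,\dots$. Let $E$ consist of the pairs $(\tau,\theta)$ in the square such that
$$
\theta=\sum_{j\ge1}2\epsilon_j3^{-j}\ \text{ with }\epsilon_j\in\{0,1\},\qquad \tau\notin J_j\ \text{ whenever }\epsilon_j=1 .
$$
This set is effectively closed. To obtain it, remove the strips in which $\theta$ lies in a gap of the Cantor set. Then remove each box $J_j\times I$, where $I$ is the open $3^{-j-1}$-neighborhood of a level-$j$ Cantor interval with $\epsilon_j=1$. Define $\theta_0$ by setting $\epsilon_j=1$ exactly when $J_j\cap C'=\emptyset$. Since $C'$ is closed, the section at $\theta_0$ is $C'$.

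In the effective case we use a second fixed set $E$. Remove the box $J\times(\frac34\,2^{-m},\frac32\,2^{-m})$ from the square whenever the $m$th Turing machine lists the interval $J$. If machine $m$ describes $C'$, the section at the rational point $\theta_0=2^{-m}$ is $C'$.

Apply Lemma 3 with $\Theta=\{\theta_0\}$, and then Theorem 2. Set
$$
u_3=\varphi,\qquad u_1=u_2=-\varphi/2 .
$$
If $T\in C$, parts (a) of these two results give $0\in W(T)$.

Conversely, suppose $W(T)\ne\emptyset$. By Lemma 1 and Theorem 2(b), we have $T\ge L$, and the set $\{z\in[0,1]:\psi(z)\in W(T)\}$ is non-empty and $\tau_T$-stable. Lemma 3(b) gives $(\tau_T,\theta_0)\in E$, so $T\in C$.

Every linear payoff relation in this game has the form $\alpha\bar\varphi+\gamma=0$. When $\alpha=0$ it is trivial or impossible. Collaborative ruling therefore requires $W(T)\ne\emptyset$. Since $W(T)$ is empty for $1<T<L$, the function $\varphi$ is not constant, and so $\bar u_3=0$ is non-trivial.

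Only two sets $E$ were used, which bounds the number of actions. In the effective case the payoffs are rational and computable from the data, and we multiply them by a common denominator. ∎

**Example 3 (Prescribed lengths).** Take $L=10$. In one game, the lengths up to $19$ at which the allies can rule are exactly $11$, $13$, $17$ and $19$. In another they form a Cantor set of positive measure. For general $L$, the choice $C=\{L\}$ gives control at $L$ and none in $(L,2L-1]$. Letting $L$ grow shows that the factor $2$ in Theorem 1 cannot be replaced by a smaller constant.

Call a strategy *computable* if an algorithm, given any history, can approximate the prescribed probabilities to any requested accuracy.

**Theorem 4 (Undecidability).** Consider three-player zero-sum base games with integer payoffs, in which players 1 and 2 are allied.

1. For each fixed rational $\delta\in(0,1)$, no algorithm decides from the base game whether collaborative ruling strategies exist.
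2. There is a single base game for which no algorithm decides this from a rational $\delta\in(0,1)$.
3. For each rational $\delta\in(0,1)$, there is a base game in which collaborative ruling strategies exist, but no pair of them is computable.

*Proof.* For part 1, take $L=1/(1-\delta)$. Given a Turing machine, let $C=\emptyset$ if it halts and $C=[L,2L-1]$ otherwise. A machine describing $C$ can be computed from the given one. Theorem 3 then produces a game in which the allies can rule at length $L$ exactly when the given machine does not halt.

For part 2, take $L=2$. Obtain $C$ from $[2,3]$ by removing $(2+\frac34\,2^{-m},\,2+\frac32\,2^{-m})$ for each halting machine $m$. In the resulting game, the allies can rule at length $2+2^{-m}$ exactly when machine $m$ does not halt.

For part 3 we use Kleene's classical diagonal construction. Let $E_0$ consist of the points $\sum_j2\epsilon_j3^{-j}$ of the Cantor set such that $\epsilon_j=1-i$ whenever machine $j$ on input $j$ outputs $i\in\{0,1\}$. This set is non-empty and effectively closed. It has no computable point, because the digits of a computable point of the Cantor set are computable.

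Build the game as in Theorem 3, with $L=1/(1-\delta)$, $E=[0,1]\times E_0$ and $\Theta=[0,1]$. By parts (a) of Lemma 3 and Theorem 2, the allies can rule at length $L$.

Now take any collaborative ruling strategies at that length. They pin $\bar\varphi$. By Lemma 1 and parts (b) of the same two results, their continuation after $(a^*,b_1)$ pins $\bar\varphi$ at $\psi(\operatorname{run}(\theta))$ for some $\theta\in E_0$. If both strategies were computable, we could compute this number by summing the discounted series against an outsider who always plays $b_1$. Then $\theta$ would be computable, a contradiction. ∎

In the games of part 3, no Markov strategies rule, even with arbitrary real probabilities. The same holds for any bounded recall. Indeed, fix the recall and the supports of the mixed actions. By Lemma 1, pinning is then described by finitely many polynomial equations and inequalities, with rational coefficients, in the probabilities and the promises. A real solution would imply a real algebraic solution, which is computable.

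## 6 DISCUSSION AND CONCLUSIONS

We have described how exact payoff control by independent allies depends on the length of the game. Control is impossible below the threshold $T_*$ and guaranteed from $2T_*$ on. Between a length $L$ and $2L-1$, it can follow any closed pattern, including one that no algorithm can recognize. Consequently, the search procedure of [7] has no extension that always decides whether collaborative ruling strategies exist. The linear programming criterion of [6] has no decidable counterpart for two independent allies.

The irregular behavior comes from the lack of a shared random device. Given even a public one, the allies could replace each promise in $[\ell,r]$ by a lottery on $\ell$ and $r$. Condition (2) would then give control at every length $T\ge T_*$.

Our games are specially constructed, and our results concern exact enforcement. They do not assert undecidability for generic games or for approximate control. We also leave open which patterns can occur in the remaining interval $(2L-1,2L)$, and how few actions suffice for undecidability.
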